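# Sparse trigonometric approximation at the Hausdorff–Young endpoint and consequences for uncertainty inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller, Stasyuk and T. Ullrich [16] determined the decay of the best $m$-term trigonometric widths of the Wiener classes $\mathcal A_\theta$ in $L_q$ for $\theta<q'$. At the endpoint $\theta=q'$ the widths no longer decay, and we ask for their value. For every real $2<q<\infty$, every dimension and all $m\ge m_0(q)$, we show that it is exactly the Babenko–Beckner constant of the real line, and that keeping the $m$ largest coefficients is an optimal method. The main tool is a new Hausdorff–Young inequality for Fourier series, which holds with Beckner's constant up to an error controlled by the largest coefficient. It also gives the sharp constant for functions supported on arbitrary sets of small measure, and a sharp entropic uncertainty relation for Fourier series with small coefficients.

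*Keywords and phrases:* best $m$-term approximation; Wiener spaces; Hausdorff–Young inequality; exact constants.

## 1 Introduction

Summability of the Fourier coefficients is one of the few assumptions under which a function of many variables can be approximated by short trigonometric sums at a cost independent of the number of variables. Write $e_k(x)=\exp(2\pi i\,k\cdot x)$ on $\mathbb T^d=[0,1)^d$, and let $\Sigma_m$ consist of all linear combinations of at most $m$ of these exponentials. With $\|f\|_{\mathcal A_\theta}=\|\hat f\|_{\ell_\theta(\mathbb Z^d)}$, the best $m$-term width is

$$\sigma_m(\mathcal A_\theta)_{L_q}=\sup_{\|f\|_{\mathcal A_\theta}\le1}\ \inf_{g\in\Sigma_m}\|f-g\|_{L_q}.$$

Such quantities go back to DeVore and Temlyakov [10]. For $1<\theta<q'=q/(q-1)$ and $\Delta=1/\theta-1/q'$, Moeller, Stasyuk and T. Ullrich [16, Thm. 4.8] proved

$$\sigma_m(\mathcal A_\theta)_{L_q}\ge\frac{m^{-q\Delta/2}}{6(\sqrt3\,q+1)},\qquad \sigma_{4m}(\mathcal A_\theta)_{L_q}\le47\Big(\frac mq\Big)^{-q\Delta/2}.\tag{1.1}$$

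Their upper bound interpolates with the Hausdorff–Young inequality, read as $\sigma_0(\mathcal A_{q'})_{L_q}\le1$. By (1.1), the endpoint widths stay bounded away from zero. On the other hand, the constant $1$ is attained only by single exponentials, which are the easiest functions to approximate. How much of the Hausdorff–Young constant survives sparse approximation?

We answer this question in Theorem 4.1. For $2<q<\infty$, $p=q'$, all $d\in\mathbb N$ and all $m\ge m_0(q)$,

$$\sigma_m(\mathcal A_{q'})_{L_q}=B_q:=\frac{p^{1/(2p)}}{q^{1/(2q)}}.\tag{1.2}$$

Here $B_q$ is the norm of the Fourier transform from $L_p(\mathbb R)$ to $L_q(\mathbb R)$, found by Babenko [2] and Beckner [5]. It appears to the first power in every dimension. We can take $m_0(q)=1$ on an open set of exponents containing $4,6,8,\dots$. For example, $\sigma_m(\mathcal A_{4/3})_{L_4}=(16/27)^{1/8}$ for all $m,d\ge1$. For the remaining exponents we do not determine the least possible $m_0(q)$. Theorem 4.3 shows that the gap between the constants in (1.1) closes at $B_q$ as $\theta\uparrow q'$, uniformly in $m\ge m_0(q)$ and $d$.

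The proof of (1.2) rests on Theorem 3.1, which states that

$$\|f\|_{L_q}^q\le\big(B_q^q+C\,\varepsilon(f)^2\big)\|f\|_{\mathcal A_p}^q,\qquad \varepsilon(f):=\frac{\|f\|^p_{\mathcal A_\infty}}{\|f\|^p_{\mathcal A_p}},\tag{1.3}$$

with $C$ depending only on $q$. The rate matters: an error term $o(1)$ would only identify the limit of the widths.

The closest earlier result is due to Charalambides and Christ [6, Thm. 1.3], following Fournier [11]. They showed that the Hausdorff–Young constant drops below $1$ when $\varepsilon(f)$ stays away from $1$, without identifying its limit as $\varepsilon(f)\to0$. Andersson [1], Sjölin [17] and Kamaly [13] obtained Beckner's constant on the torus for functions supported in a shrinking neighborhood of a point, see also [8]. Corollary 5.1 requires only that the support has small measure. A related phenomenon for entropies of sums in torsion-free groups was found by Tao [18]. To our knowledge, neither (1.2) nor (1.3) has appeared before.

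For even $q$ one can work with convolutions and rearrangement. This is unavailable for general $q$, and we proceed in three steps. First, a function with $\|f\|_{L_q}\ge B_q\|f\|_{\mathcal A_p}$ has at least $c/\varepsilon(f)$ characters that are close to $1$ on most of the mass of $|f|^q$. This step follows ideas of Christ [7] and of Croot and Sisask [9]. Second, any two of these characters are powers of a common character, which is much closer to a constant than either of them. Third, interpolating the coefficients along that character turns the problem into one on the real line, at a loss of order $\varepsilon(f)^2$.

**Notation.** Throughout, $2<q<\infty$, $p=q'$ and $B=B_q<1$. Note that $q/p=q-1$. We write $\|\cdot\|_s$ for the $L_s$-norm, $\#S$ for the cardinality of $S$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. A polynomial is a trigonometric polynomial, and $f_S=\sum_{k\in S}\hat f(k)e_k$. Constants may depend on $q$ and on the parameters indicated, but never on $d$ or $f$. In Sections 2 and 3 they can be chosen uniformly for $q$ in a compact subset of $(2,\infty)$.

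## 2 Wiener spaces and auxiliary results

We use the Hausdorff–Young inequalities $\|f\|_q\le\|f\|_{\mathcal A_p}$ and $\|\hat g\|_{\ell_q}\le\|g\|_p$, together with the following known facts.

**Proposition 2.1.**

(i) (Beckner [5].) On $\mathbb R^n$ we have $\|\hat F\|_q\le B^n\|F\|_p$. By Minkowski's integral inequality, the same holds on $\mathbb R^n\times D$ for every countable discrete abelian group $D$.

(ii) (Ball, Carlen, Lieb [4].) In $\ell_p$ we have $\|\frac{a+b}2\|^2+(p-1)\|\frac{a-b}2\|^2\le\frac12(\|a\|^2+\|b\|^2)$.

(iii) (Balog–Szemerédi–Gowers, see [19, Ch. 2].) For finite $A\subset\mathbb Z^d$, let $E(A)$ count the solutions of $k_1+k_2=k_3+k_4$ in $A$. If $E(A)\ge\kappa(\#A)^3$, then some $S\subset A$ satisfies $\#S\ge\#A/K$ and $\#(S-S)\le K\#S$, where $K=K(\kappa)$.

(iv) (Ruzsa, see [19, Ch. 2].) Finite sets satisfy $\#X\cdot\#(Y-Z)\le\#(Y-X)\cdot\#(X-Z)$.

(v) (Graham's conjecture, proved by Balasubramanian and Soundararajan [3].) Any set of $N$ positive integers contains $a,b$ with $a/\gcd(a,b)\ge N$.

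(vi) (Lev [14].) Let $A_1,\dots,A_s\subset\mathbb Z$ be finite and fix signs. The number of solutions of $\pm k_1\pm\dots\pm k_s=0$ with $k_i\in A_i$ is at most the number of solutions of $k_1+\dots+k_s=0$ with $k_i\in I_i$, for suitable intervals of integers with $\#I_i=\#A_i$.

For a finitely supported probability distribution $\nu$ on $\mathbb Z^d$ and $2\le s\le\infty$, put

$$M_s(\nu)=\sup\{\|g\|_s:\ |\hat g|=\nu^{1/s'}\}.$$

The next lemma is the interpolation argument of [6, Sect. 6].

**Lemma 2.2.** For $2<s<\infty$ we have $M_q(\nu)\le M_s(\nu)^{\vartheta}$, where $\vartheta=\min\big\{\frac sq,\frac{1/2-1/q}{1/2-1/s}\big\}$.

*Proof.* Fix unimodular numbers $u_k$ and put $g_z=\sum_k\nu(k)^zu_ke_k$. On the line $\operatorname{Re}z=1/s'$ we have $\|g_z\|_s\le M_s(\nu)$, and $M_2(\nu)=M_\infty(\nu)=1$. Apply complex interpolation between $L_2$ and $L_s$ if $q\le s$, and between $L_s$ and $L_\infty$ otherwise. ∎

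On $\Omega=\{(k_1,\dots,k_4):k_1+k_2=k_3+k_4\}$, each of the four functions $P_i=\prod_{j\ne i}\nu(k_j)$ is a probability distribution. Expanding the fourth power gives

$$M_4(\nu)^4=\sum_\Omega\prod_{j=1}^4\nu(k_j)^{3/4}=\sum_\Omega(P_1P_2P_3P_4)^{1/4}.\tag{2.1}$$

Finally we record a duality. Let $\|g\|_p=1$ and $\lambda=\|\hat g\|_{\ell_q}$, and define $f$ by $\hat f=\lambda^{1-q}|\hat g|^{q-2}\hat g$. Then

$$\|f\|_{\mathcal A_p}=1,\qquad\|f\|_q\ge\langle f,g\rangle=\lambda,\qquad\varepsilon(f)=\big(\|\hat g\|_{\ell_\infty}/\lambda\big)^q.\tag{2.2}$$

## 3 The Hausdorff–Young inequality for small coefficients

**Theorem 3.1.** There is $C=C(q)$ such that, for all $d$ and all $0\ne f\in\mathcal A_p(\mathbb T^d)$,

$$\|f\|_q^q\le\big(B^q+C\,\varepsilon(f)^2\big)\|f\|_{\mathcal A_p}^q.$$

By density we may assume that $f$ is a polynomial. The proof studies the quantity

$$\omega_f(v)=\int_{\mathbb T^d}|1-e_v|^2|f|^q\,dx,\qquad v\in\mathbb Z^d.$$

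We call $v$ an *$\eta$-period* of $f$ if $\omega_f(v)\le\eta$. Informally, the coefficient sequence is then almost invariant under the shift by $v$.

### 3.1 From periods to the real line

We adapt the step-function transference from the theory of Fourier type, see [12]. Given $v_1,\dots,v_n\in\mathbb Z^d$, consider the locally compact abelian group

$$\Gamma=(\mathbb Z^d\times\mathbb R^n)\Big/\Big\{\Big(\sum_il_iv_i,\,-l\Big):l\in\mathbb Z^n\Big\}.$$

Its Haar measure is counting measure times Lebesgue measure on the fundamental domain $\mathbb Z^d\times[-\frac12,\frac12)^n$. Its characters are $(k,y)\mapsto\exp(2\pi i(k\cdot x+y\cdot\xi))$, where $(x,\xi)\in\mathbb T^d\times\mathbb R^n$ and $\xi_i\equiv v_i\cdot x\pmod 1$ for all $i$. Parseval's identity in $y$ and then in $k$ shows that the Plancherel measure is obtained by summing over these $\xi$ and integrating over $x$.

The image $\Gamma_0$ of $\{0\}\times\mathbb R^n$ is an open divisible subgroup, hence a direct factor. Thus, with $D$ countable and discrete,

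$$\Gamma\cong\Gamma_0\times D,\qquad\Gamma_0\cong\mathbb R^n\Big/\Big\{l\in\mathbb Z^n:\sum_il_iv_i=0\Big\}.\tag{3.1}$$

Define $F(k,y)=\hat f(k)$ on the fundamental domain. Integrating against the characters above, we get

$$\|F\|_p=\|f\|_{\mathcal A_p},\qquad\hat F(x,\xi)=f(x)\prod_i\operatorname{sinc}\xi_i.$$

Let $\xi(x)$ be the admissible $\xi$ in $[-\frac12,\frac12)^n$. For $|t|\le\frac12$ we have $\operatorname{sinc}t\ge\cos\pi t$. Also $\cos^2(\pi v\cdot x)=1-\frac14|1-e_v(x)|^2$. Bernoulli's inequality therefore gives

$$|\hat F(x,\xi(x))|^q\ge|f(x)|^q\prod_i|\cos(\pi v_i\cdot x)|^q\ge|f(x)|^q\Big(1-\frac q8\sum_i|1-e_{v_i}(x)|^2\Big).\tag{3.2}$$

**Lemma 3.2.** If $v_1,\dots,v_n$ are linearly independent, then

$$\|f\|_q^q-\frac q8\sum_i\omega_f(v_i)\le\int|f|^q\prod_i|\cos(\pi v_i\cdot x)|^q\,dx\le B^{nq}\|f\|^q_{\mathcal A_p}.$$

*Proof.* By (3.1), $\Gamma\cong\mathbb R^n\times D$. Combine (3.2) with Proposition 2.1(i). ∎

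The next lemma shows that a fixed amount of badly localized mass costs nothing. We put

$$\delta_0=\big((p-1)B^q/q\big)^{q/(q-2)}<B^q.$$

**Lemma 3.3.** Let $\|f\|_{\mathcal A_p}=1$, $w\in\mathbb Z^d\setminus\{0\}$, $x_0\in\mathbb T^d$ and $L\ge1$. Put $Z=\{x:\operatorname{dist}(w\cdot(x-x_0),\mathbb Z)\le1/L\}$. If $\int_{Z^c}|f|^q\le\delta_0$, then

$$\|f\|_q^q\le B^q+\pi^2q/L^2.$$

*Proof.* After a translation, $x_0=0$. Put $g=\frac12(1+e_w)f$ and $\rho=\|(1-e_w)f\|_q$. Proposition 2.1(ii) and the Hausdorff–Young inequality give

$$\|g\|_{\mathcal A_p}^q\le\|g\|_{\mathcal A_p}^2\le1-\tfrac{p-1}4\rho^2.$$

We have $|g|=|f|\,|\cos(\pi w\cdot x)|$ and $|\cos(\pi w\cdot x)|^{2q}\ge1-\frac q4|1-e_w(x)|^2$. So the second inequality of Lemma 3.2, applied to $g$, yields

$$\|f\|_q^q\le B^q-\tfrac{p-1}4B^q\rho^2+\tfrac q4\,\omega_f(w).$$

On $Z$ we use $|1-e_w|\le2\pi/L$, and on $Z^c$ we use Hölder's inequality. This gives $\omega_f(w)\le4\pi^2/L^2+\delta_0^{1-2/q}\rho^2$. By the choice of $\delta_0$, the two terms containing $\rho^2$ cancel. ∎

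We also need a vector-valued stability result on the circle. Step 1 of its proof is the qualitative part of [6, Thm. 1.3], for which we include a short argument.

**Lemma 3.4.** For every $\delta>0$ there is $\eta>0$ with the following property. Let $H$ be a $\sigma$-finite measure space, let $\|F\|_{L_p(\mathbb T\times H)}=1$, and let $F_l\in L_p(H)$, $l\in\mathbb Z$, be the Fourier coefficients of $F$ in the first variable. If $\sum_l\|F_l\|_p^q\ge1-\eta$, then $\sum_{l\ne l_0}\|F_l\|_p^q\le\delta$ for some $l_0$.

*Proof.* Here $o(1)$ refers to $\eta\to0$.

*Step 1.* We show that $\|f\|_{\mathcal A_p}=1$ and $\|f\|_q=1-o(1)$ imply $\varepsilon(f)=1-o(1)$. We may assume that $f$ is a polynomial. Put $\nu=|\hat f|^p$. Lemma 2.2 gives $M_4(\nu)=1-o(1)$. By (2.1) and the Cauchy–Schwarz inequality, $\sum_\Omega\sqrt{P_1P_4}=1-o(1)$, and hence $\sum_\Omega|P_1-P_4|=o(1)$.

Let $\phi=\sum_k\nu(k)e_k$. The mean of $e_{k_4}(x)$ is $\phi(x)$ under $P_1$ and $|\phi(x)|^2\phi(x)$ under $P_4$. Thus $|\phi|(1-|\phi|^2)=o(1)$ uniformly in $x$. Since $\phi(0)=1$ and the torus is connected, $|\phi|=1-o(1)$ uniformly. Therefore $\varepsilon(f)\ge\sum_k\nu(k)^2=\|\phi\|_2^2=1-o(1)$.

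By (2.2), it follows that $\|g\|_{L_p(\mathbb T)}=1$ and $\|\hat g\|_{\ell_q}=1-o(1)$ imply $\|\hat g\|_{\ell_\infty}=1-o(1)$.

*Step 2.* Put $r=q/p>1$. By the Hausdorff–Young inequality, the sequences

$$u_z=\Big(|F_l(z)|^p\big/\|F(\cdot,z)\|_{L_p(\mathbb T)}^p\Big)_{l\in\mathbb Z}$$

lie in the unit ball of $\ell_r$. Their mean with respect to the probability measure $\|F(\cdot,z)\|^p_{L_p(\mathbb T)}\,dz$ is $U=(\|F_l\|_p^p)_l$. So $1-\eta\le\|U\|_{\ell_r}^r\le1$.

Take a norming functional for $U$, and choose $z$ such that its value at $u_z$ is at least $\|U\|_{\ell_r}$. Then both $u_z$ and $(u_z+U)/2$ have norm $1-o(1)$. By Step 1, some entry of $u_z$ is $1-o(1)$. By uniform convexity, $\|u_z-U\|_{\ell_r}=o(1)$. Thus some entry of $U$ is $1-o(1)$, which proves the claim. ∎

The following lemma plays the role of the Euclidean algorithm for periods. Christ [7, Sect. 8–10] uses stability on one factor of a product group in a similar spirit.

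**Lemma 3.5.** There is $\eta_0>0$ with the following property. Let $\|f\|_{\mathcal A_p}=1$ and $\|f\|_q\ge B$, and let $v_1,v_2$ be non-zero $\eta_0$-periods of $f$. Then $v_1=\alpha w$ and $v_2=\beta w$ with $w\in\mathbb Z^d$ and coprime integers $\alpha,\beta$, and

$$\|f\|_q^q\le B^q+\pi^2q/\alpha^2.$$

*Proof.* If $v_1,v_2$ were linearly independent, Lemma 3.2 would give $B^q-q\eta_0/4\le B^{2q}$. This is false for small $\eta_0$, so $w,\alpha,\beta$ exist.

Form $\Gamma$ and $F$ from $v_1,v_2$. Now $\Gamma_0\cong\mathbb R^2/\mathbb Z(\beta,-\alpha)$, so $\Gamma\cong\mathbb T\times H$ with $H=\mathbb R\times D$. The circle is the image of the line $\mathbb R(\beta,-\alpha)$, and we give it total measure one. On this circle the character $(x,\xi)$ has frequency

$$l=\beta\xi_1-\alpha\xi_2\in\mathbb Z.$$

By Proposition 2.1(i) for $H$, the integral of $|\hat F|^q$ over the characters with a given $l$ is at most $B^q\|F_l\|_p^q$, where we index the coefficients $F_l$ accordingly. By (3.2), the total integral is at least $B^q-q\eta_0/4$. For small $\eta_0$, Lemma 3.4 therefore gives an $l_0$ such that the characters with $l\ne l_0$ contribute at most $\delta_0/2$.

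Let $Z_0=\{x:\beta\xi_1(x)-\alpha\xi_2(x)=l_0\}$. Using (3.2) again and decreasing $\eta_0$, we get

$$\int_{Z_0^c}|f|^q\le\delta_0/2+q\eta_0/4\le\delta_0<B^q.$$

In particular there is a point $x_0\in Z_0$. For any $x\in Z_0$ we have $\xi(x)-\xi(x_0)=t(\alpha,\beta)$ for a real $t$ with $|t|\le1/|\alpha|$. Both $\alpha(w\cdot(x-x_0)-t)$ and $\beta(w\cdot(x-x_0)-t)$ are integers. Coprimality gives $w\cdot(x-x_0)\equiv t\pmod1$. Hence Lemma 3.3 applies with $L=|\alpha|$. ∎

### 3.2 Existence of many periods

The extraction and merging in this subsection follow the scheme of Christ [7, Sect. 2], with small difference sets in place of multiprogressions. Lemma 3.7(iii) is an almost-periodicity statement of Croot–Sisask type [9].

**Definition 3.6.** Let $S\subset\mathbb Z^d$ be finite with $N=\#S\ge1$. A polynomial $h$ is *$K$-structured on $S$* if its frequencies lie in $S$, $\#(S-S)\le KN$, and $|\hat h|\le KN^{-1/p}$.

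In this case the rescaled polynomial $g=h/(KN^{1/q})$ satisfies

$$|\hat g|\le1/N,\qquad\|g\|_\infty\le1,\qquad\|g\|_2^2\le1/N.\tag{3.3}$$

We shall also use the following inequality, which is checked separately for $u\le\lambda$ and $u>\lambda$:

$$u^{q/2}\le\lambda^{q/2-1}u+\lambda^{-1}u^2\qquad(0\le u\le1,\ \lambda>0).\tag{3.4}$$

**Lemma 3.7.**

(i) If $\|f\|_{\mathcal A_p}\le1$ and $\|f\|_q\ge\delta$, then there is $S\subset\operatorname{supp}\hat f$ such that $f_S$ is $K$-structured on $S$ and $\|f_S\|_{\mathcal A_p}^p\ge1/K$. Here $K=K(\delta)$.

(ii) If $h_1,h_2$ are $K$-structured on disjoint sets $S_1,S_2$ and $\int|h_1h_2|^{q/2}\ge\tau$, then $h_1+h_2$ is $K'$-structured on $S_1\cup S_2$. Here $K'=K'(K,\tau)$.

(iii) If $h$ is $K$-structured on $S$, then $h$ has at least $c\,\#S$ distinct $\eta$-periods. Here $c=c(K,\eta)>0$.

*Proof.* (i) Since $\delta\le\|f\|_{\mathcal A_p}\le1$, we may normalize $\|f\|_{\mathcal A_p}=1$. Put $\nu=|\hat f|^p$. By Lemma 2.2, the sum (2.1) is at least some $\kappa=\kappa(\delta)\in(0,1]$. Let $R=(8/\kappa)^4$.

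If two of the four values $\nu(k_j)$ differ by a factor greater than $R$, the corresponding summand is at most $R^{-1/4}\sum_iP_i$. These quadruples contribute at most $4R^{-1/4}=\kappa/2$. Every other quadruple with a non-zero summand lies in one of the sets

$$A_j=\{k:R^j\le\nu(k)<R^{j+2}\},\qquad j\in\mathbb Z.$$

The numbers $\mu_j=R^j\#A_j$ satisfy $\mu_j\le1$ and $\sum_j\mu_j\le2$. Summing over the non-empty $A_j$, we obtain

$$\frac\kappa2\le R^6\sum_j\mu_j^3\,\frac{E(A_j)}{(\#A_j)^3}.$$

So for some $j$ we have $\mu_j^2E(A_j)/(\#A_j)^3\ge\kappa/(4R^6)$. Both factors are at most one, hence both are bounded below. Proposition 2.1(iii) gives $S\subset A_j$ with $\#S\ge c\,\#A_j$ and $\#(S-S)\le C\#S$. On $S$ we have $c\mu_j\le\nu(k)\,\#S\le R^2$, which proves (i).

(ii) Let $N_i=\#S_i$ and let $g_i$ be as in (3.3). Apply (3.4) to $u=|g_1g_2|$, whose integral is at most $(N_1N_2)^{-1/2}$. This gives

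$$\tau K^{-q}\le\lambda^{q/2-1}+\lambda^{-1}\sqrt{N_1N_2}\,\|g_1g_2\|_2^2.$$

Let $X$ be the largest of the sets $S_1\cap(k+S_2)$, $k\in\mathbb Z^d$. By Parseval's identity and (3.3),

$$\|g_1g_2\|_2^2\le(N_1N_2)^{-2}\sum_k\big(\#(S_1\cap(k+S_2))\big)^2\le\frac{\#X}{N_1N_2}.$$

Choosing $\lambda$ small, we find $\#X\ge c\sqrt{N_1N_2}$ with $c=c(K,\tau)$. Since $\#X\le\min(N_1,N_2)$, the numbers $N_1,N_2,\#X$ are comparable. Proposition 2.1(iv) gives $\#(S_1-S_2)\le K^2N_1N_2/\#X$. The difference set of $S_1\cup S_2$ is the union of the four sets $S_i-S_j$, so (ii) follows.

(iii) Let $g$ be as in (3.3). Applying (3.4) to $u=|g|^2$ gives

$$\omega_h(v)\le K^q\Big(4\lambda^{q/2-1}+\lambda^{-1}N\|(1-e_v)g^2\|_2^2\Big).\tag{3.5}$$

Let $T$ be multiplication by $g$, acting from the polynomials with frequencies in $S-S$ into $L_2$. Its norm is at most $1$, and its squared Hilbert–Schmidt norm is $\#(S-S)\|g\|_2^2\le K$. For $\gamma>0$ it thus has at most $K/\gamma^2$ singular values larger than $\gamma$. Consequently the image of the unit ball can be covered by $C(K,\gamma)$ sets of diameter $4\gamma$.

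The $N$ polynomials $\sqrt N\,e_{-k}\,g$, $k\in S$, lie in that unit ball. At least $N/C(K,\gamma)$ of them are mapped into the same covering set. Fix one of these indices $k_0$. For each of these $k$, the vector $v=k-k_0$ satisfies $N\|(1-e_v)g^2\|_2^2\le16\gamma^2$. Now choose first $\lambda$ and then $\gamma$ small in (3.5). ∎

**Proposition 3.8.** For every $\eta>0$ there is $c>0$ such that each polynomial with $\|f\|_{\mathcal A_p}=1$ and $\|f\|_q\ge B$ has at least $c/\varepsilon(f)$ distinct $\eta$-periods.

*Proof.* Write $\varepsilon=\varepsilon(f)$. Let $0<\delta<B$, to be chosen at the end in terms of $\eta$.

*Step 1.* Apply Lemma 3.7(i), with constant $K_0=K(\delta)$, to $f$ and then repeatedly to the remainder. After at most $K_0$ steps we have

$$f=\sum_ih_i+r,\qquad h_i=f_{S_i},\qquad\|r\|_q<\delta.$$

The sets $S_i$ are disjoint, each $h_i$ is $K_0$-structured on $S_i$, and $\mu_i:=\|h_i\|^p_{\mathcal A_p}\ge1/K_0$.

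Choose $\tau$ with $qK_0^{q+1}\tau^{2/q}=\delta$. As long as two pieces satisfy $\int|h_ih_j|^{q/2}\ge\tau$, merge them by Lemma 3.7(ii). This happens fewer than $K_0$ times. Hence the final pieces, still denoted by $h_i$, are $K_1$-structured with $K_1=K_1(\delta)$. They satisfy $\mu_i\ge1/K_0$ and $\sum_i\mu_i\le1$.

Singling out the largest summand at each point gives

$$\Big|\sum_ih_i\Big|^q\le\sum_i|h_i|^q+qK_0^{q-1}\sum_{i\ne j}|h_i|^{q-1}|h_j|.$$

By Hölder's inequality, $\int|h_i|^{q-1}|h_j|\le\|h_i\|_q^{q-2}\|h_ih_j\|_{q/2}\le\tau^{2/q}$ for $i\neq j$. Since $\|f\|_q\le1$ and $\|\sum_ih_i\|_q\le1$, we conclude that

$$B^q\le\|f\|_q^q\le\sum_i\|h_i\|_q^q+(q+1)\delta.\tag{3.6}$$

*Step 2.* We have $\#S_i\ge\mu_i/\varepsilon\ge1/(K_0\varepsilon)$. By Lemma 3.7(iii), each $h_i$ has at least $c/\varepsilon$ distinct $(\delta/K_0)$-periods, where $c=c(\delta)>0$. If $c/\varepsilon\le1$, the proposition holds because $0$ is a period of $f$. Otherwise each $h_i$ has a non-zero $(\delta/K_0)$-period, and Lemma 3.2 gives

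$$\|h_i\|_q^q\le B^q\mu_i^{q-1}+q\delta/(8K_0).$$

Together with (3.6) this yields

$$\max_i\mu_i^{q-2}\ge\sum_i\mu_i^{q-1}\ge1-3q\delta B^{-q}.$$

Let $h$ be the piece with the largest $\mu_i$. Then $\|f-h\|_q\le(1-\max_i\mu_i)^{1/p}$, which tends to zero with $\delta$, uniformly in $f$. For every $v$ we have $\omega_f(v)\le\omega_h(v)+8q\|f-h\|_q$. So for $\delta$ small enough, all $(\delta/K_0)$-periods of $h$ are $\eta$-periods of $f$. ∎

### 3.3 Proof of Theorem 3.1

We may assume $\|f\|_{\mathcal A_p}=1$ and $\|f\|_q\ge B$. Let $c$ be the constant of Proposition 3.8 for $\eta=\eta_0$, and write $\varepsilon=\varepsilon(f)$. If $\varepsilon>c/3$, the Hausdorff–Young inequality gives the claim with $C=9/c^2$.

Let $\varepsilon\le c/3$. The set of $\eta_0$-periods is symmetric and has at least $c/\varepsilon$ elements. By Lemma 3.5, any two of them are linearly dependent, so they are all integer multiples of one primitive vector $w_0$. At least $(c/\varepsilon-1)/2\ge c/(3\varepsilon)$ of them are positive multiples. By Proposition 2.1(v), there are periods $aw_0$ and $bw_0$ with $\alpha=a/\gcd(a,b)\ge c/(3\varepsilon)$. Lemma 3.5 now gives

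$$\|f\|_q^q\le B^q+9\pi^2q\,c^{-2}\varepsilon^2.\qquad∎$$

*Remark.* (i) Graham's conjecture is used only for the exponent $2$. Counting fractions gives $a/\gcd(a,b)\ge\sqrt N$ in Proposition 2.1(v). This yields an error $C\varepsilon$, which suffices for Section 4.

(ii) Some error term is necessary, however small $\varepsilon(f)$ is. For the Gaussians $f_W$ defined below, Poisson summation gives

$$\|f_W\|_4^4\big/\|f_W\|^4_{\mathcal A_{4/3}}=B_4^4\big(1+(2+o(1))e^{-3\pi W^2/4}\big)\qquad(W\to\infty).$$

## 4 Best $m$-term widths at and near $\theta=q'$

Let $G_mf$ be the sum of $m$ terms of the Fourier series of $f$ with the largest coefficients in modulus.

**Theorem 4.1.** For every $2<q<\infty$ there is $m_0(q)\in\mathbb N$ such that, for all $m\ge m_0(q)$ and all $d\in\mathbb N$,

$$\sigma_m(\mathcal A_{q'})_{L_q}=\sup_{\|f\|_{\mathcal A_{q'}}\le1}\|f-G_mf\|_q=B_q.$$

The bound $\sigma_m(\mathcal A_{q'})_{L_q}\ge B_q$ holds for all $m\in\mathbb N$.

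*Proof. Step 1 (upper bound).* Suppose $r=f-G_mf\ne0$. Each of the $m$ removed coefficients has modulus at least $\|r\|_{\mathcal A_\infty}$. Therefore

$$\big(1+m\,\varepsilon(r)\big)\|r\|_{\mathcal A_p}^p\le\|f\|_{\mathcal A_p}^p.$$

So it suffices to know that, for all $r\ne0$,

$$\|r\|_q\le B\big(1+m\,\varepsilon(r)\big)^{1/p}\|r\|_{\mathcal A_p}.\tag{4.1}$$

By Theorem 3.1, this holds as soon as $m\ge C\varepsilon(r)/B^q$. Since $\varepsilon(r)\le1$, we can take $m_0=\lceil C/B^q\rceil$.

*Step 2 (lower bound).* For later use let $1\le\theta\le p$ and $\Delta=1/\theta-1/p$. Take $R\ge2$ and $W=R^2m^{q/2}$, and put

$$f_W(x)=\sum_{k\in\mathbb Z}e^{-\pi k^2/W^2}e^{2\pi ikx_1}=W\sum_{l\in\mathbb Z}e^{-\pi W^2(x_1+l)^2}.$$

Comparison with an integral gives $\|f_W\|_{\mathcal A_\theta}^\theta\le W(\theta^{-1/2}+R^{-2})$. In particular $\|f_W\|_q\le2W^{1/p}$.

It suffices to consider $g\in\Sigma_m$ with $\|f_W-g\|_q\le\|f_W\|_q$. For such $g$ we have $\|g\|_\infty\le\sqrt m\,\|g\|_2\le4\sqrt m\,W^{1/p}$. On the slab $I=\{x:\operatorname{dist}(x_1,\mathbb Z)\le R/W\}$ we therefore get

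$$\|f_W-g\|_{L_q(I)}\ge\gamma_RW^{1/p},\qquad\gamma_R=\Big(\int_{-R}^Re^{-\pi qt^2}dt\Big)^{1/q}-4\Big(\frac2R\Big)^{1/q}.$$

Here $\gamma_R\to q^{-1/(2q)}$ as $R\to\infty$. For large $R$ and all $m,d\in\mathbb N$, it follows that

$$m^{q\Delta/2}\,\sigma_m(\mathcal A_\theta)_{L_q}\ge\gamma_R\,R^{-2\Delta}\big(\theta^{-1/2}+R^{-2}\big)^{-1/\theta}.\tag{4.2}$$

For $\theta=p$, the right-hand side tends to $B$ as $R\to\infty$. ∎

Near the even integers a single term is enough.

**Proposition 4.2.** One can take $m_0(q)=1$ for all $q$ in an open set containing $4,6,8,\dots$.

*Proof. Step 1.* Let $s\ge4$ be even. We show that every polynomial $f\neq0$ satisfies

$$\|f\|_s\le B_s\Big(\|f\|_{\mathcal A_{s'}}^{s'}+\big(1-\tfrac2s\big)\|f\|_{\mathcal A_\infty}^{s'}\Big)^{1/s'}.\tag{4.3}$$

For $0\le t<T=\|f\|_{\mathcal A_\infty}$ let $A_t=\{k:|\hat f(k)|>t\}$. Expanding the power gives

$$\|f\|_s^s\le\int_{[0,T)^s}N(t_1,\dots,t_s)\,dt,$$

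where $N$ counts the solutions of $k_1+\dots+k_{s/2}=k_{s/2+1}+\dots+k_s$ with $k_i\in A_{t_i}$. A homomorphism $\mathbb Z^d\to\mathbb Z$ that is injective on $A_0$ does not decrease this count. By Proposition 2.1(vi), $N$ is thus at most the number of integer points of the hyperplane $\Pi=\{y\in\mathbb R^s:\sum_iy_i=0\}$ in a product of integer intervals of cardinalities $\#A_{t_i}$.

Equip $\Pi$ with the measure $dy_1\cdots dy_{s-1}$. The Voronoi cells of $\Pi\cap\mathbb Z^s$ have measure one. In the cell of the origin we have $|y_i-y_j|\le1$, and hence $|y_i|\le1-1/s$. So the cells of the counted points lie in a product of real intervals of lengths $\#A_{t_i}+1-2/s$.

Let $J_t$ be the centered interval of length $\#A_t+1-2/s$. A convolution of indicators of centered intervals is largest at the origin, so

$$N(t_1,\dots,t_s)\le(1_{J_{t_1}}*\dots*1_{J_{t_s}})(0).$$

Put $F=\int_0^T1_{J_t}\,dt$. Then

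$$\|f\|_s^s\le(F*\dots*F)(0)\le\|\hat F\|_s^s\le B_s^s\|F\|_{s'}^s.$$

By the layer-cake formula, $\|F\|_{s'}^{s'}$ equals the bracket in (4.3). This proves (4.3).

*Step 2.* We verify (4.1) with $m=1$ for $q$ near $s$. It suffices to consider polynomials $r$ with $\|r\|_{\mathcal A_p}=1$. Write $\varepsilon=\varepsilon(r)$. The constant of Theorem 3.1 is uniform for $|q-s|\le1$. So there is $\varepsilon_0\in(0,1)$ such that (4.1) holds for these $q$ whenever $\varepsilon\le\varepsilon_0$.

For $\varepsilon_0\le\varepsilon\le1$, Lemma 2.2 and (4.3) give

$$\|r\|_q\le\Big(B_s\big(1+(1-\tfrac2s)\varepsilon\big)^{1/s'}\Big)^\vartheta.$$

As $q\to s$, the quotient of this bound and $B_q(1+\varepsilon)^{1/p}$ converges uniformly to

$$\Big(\frac{1+(1-2/s)\varepsilon}{1+\varepsilon}\Big)^{1/s'}.$$

The maximum of this function on $[\varepsilon_0,1]$ is less than one, which completes the proof. ∎

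We now return to the regime of (1.1).

**Theorem 4.3.** For $2<q<\infty$,

$$\lim_{\theta\uparrow q'}\ \sup_{d\in\mathbb N,\ m\ge m_0(q)}\Big|\,m^{\frac q2\left(\frac1\theta-\frac1{q'}\right)}\sigma_m(\mathcal A_\theta)_{L_q}-B_q\Big|=0.$$

*Proof.* For the lower bound, let first $\theta\uparrow p$ and then $R\to\infty$ in (4.2).

For the upper bound, fix $M\ge2m_0+16q$. We claim that, for all $m\ge m_0$ and $1<\theta<p$,

$$m^{q\Delta/2}\sigma_m(\mathcal A_\theta)_{L_q}\le\big(B+64\sqrt{q/M}\big)M^{q\Delta/2}.\tag{4.4}$$

For $m\le M$ this follows from Theorem 4.1, since $\|f\|_{\mathcal A_p}\le\|f\|_{\mathcal A_\theta}$.

Let $m>M$, $W=(m/M)^{q/2}$ and $\|f\|_{\mathcal A_\theta}\le1$. Split $f=f_1+f_2$, where $f_1$ contains the coefficients of modulus greater than $W^{-1/\theta}$. Then

$$\|f_1\|_{\mathcal A_1}\le W^{1/q-\Delta},\qquad\|f_2\|_{\mathcal A_p}\le W^{-\Delta}.$$

By [16, Thm. 4.4], $\sigma_{4n}(\mathcal A_1)_{L_q}\le16\sqrt{q/n}$ for $n\ge q$. Apply this to $f_1$ with $n=\lfloor m/8\rfloor\ge m/16$, and apply Theorem 4.1 to $f_2$ with $m_0$ terms. This uses at most $m$ terms and gives an error of at most $(64\sqrt{q/M}+B)W^{-\Delta}$, which is (4.4). Finally let $\theta\uparrow p$ and then $M\to\infty$. ∎

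*Remark.* We expect that $m_0(q)=1$ for every $q$. Our proof does not show this, nor does it bound $m_0(q)$ uniformly as $q\to2$ or $q\to\infty$.

## 5 Application – uncertainty inequalities

The local Hausdorff–Young theorem of [1, 13, 17] gives the limiting constant $B_q^d$ for supports shrinking to a point of $\mathbb T^d$. Theorem 3.1 removes all assumptions on the shape of the support.

**Corollary 5.1.** If $g\in L_p(\mathbb T^d)$ vanishes outside a set of measure $\mu$, then

$$\|\hat g\|_{\ell_q}\le\big(B_q+C(q)\,\mu^2\big)\|g\|_p.$$

In no dimension can $B_q$ be replaced by a smaller number.

*Proof.* We may assume $\|g\|_p=1$ and $\lambda=\|\hat g\|_{\ell_q}\ge B$. Hölder's inequality gives $\|\hat g\|_{\ell_\infty}\le\mu^{1/q}$. So the function $f$ in (2.2) has $\varepsilon(f)\le\mu/B^q$. Theorem 3.1 yields $\lambda^q\le B^q+CB^{-2q}\mu^2$, and the estimate follows. Sharpness follows from the one-dimensional local theorem [17], applied to functions of $x_1$ alone. ∎

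For $\|f\|_2=1$, consider the entropy sum

$$\mathcal H(f)=-\sum_k|\hat f(k)|^2\log|\hat f(k)|^2-\int_{\mathbb T^d}|f|^2\log|f|^2\,dx.$$

The classical inequality $\mathcal H(f)\ge0$ is sharp, see for instance [15]. On the real line the optimal bound is $\log(e/2)$, see [5]. The larger value is restored on the torus as soon as no single frequency carries much of the energy.

**Corollary 5.2.** For every $\delta>0$ there is $\varepsilon_0>0$ such that, in every dimension, each polynomial with $\|f\|_2=1$ and $\max_k|\hat f(k)|^2\le\varepsilon_0$ satisfies

$$\mathcal H(f)\ge\log(e/2)-\delta.$$

The constant $\log(e/2)$ is optimal.

*Proof.* Put $\nu=|\hat f|^2$ and $f_z=\sum_k\nu(k)^z\operatorname{sgn}(\hat f(k))\,e_k$. The function $\varphi(z)=\log\|f_z\|_{1/(1-z)}$ satisfies $\varphi(\frac12)=0$, and differentiation gives $\varphi'(\frac12)=-\mathcal H(f)$. For $\frac12<z<\frac1p$, Lemma 2.2 and Theorem 3.1 give

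$$\varphi(z)\le\frac{z-1/2}{1/p-1/2}\log M_q(\nu)\le\frac{z-1/2}{1/p-1/2}\cdot\frac{\log\big(B_q^q+C(q)\varepsilon_0^2\big)}q.$$

Letting $z\downarrow\frac12$, we obtain

$$\mathcal H(f)\ge-\frac{\log\big(B_q^q+C(q)\varepsilon_0^2\big)}{q\,(1/p-1/2)}.$$

As $q\downarrow2$ we have $-\log B_q/(1/p-1/2)\to\log(e/2)$. Choose first $q$ close to $2$ and then $\varepsilon_0$ small.

For the normalized Gaussians $f_W/\|f_W\|_2$, the two entropies are $\frac12\log(eW^2/2)+o(1)$ and $\frac12\log(e/(2W^2))+o(1)$ as $W\to\infty$. Truncating their Fourier series proves optimality. ∎
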